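# Robust Generalized Linear Regression for Every Feature Distribution and Every Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with labels $y=g(\langle w^*,x\rangle)+\epsilon+b$. Here $g$ is a known monotone link, $|\epsilon|\le\sigma$, and an oblivious adversary corrupts a fraction $\alpha<1$ of the labels through $b$. Existing polynomial-time guarantees require **(i)** a linear or Lipschitz link, and **(ii)** conditions on the features, such as Gaussianity, spreadness, or a bound on $\|x\|\|w^*\|$.

We remove both requirements. For every feature distribution and every bounded monotone link, continuous or not, a polynomial-time algorithm returns a parameter vector whose prediction error is $\tilde O\big(\frac{\sigma}{1-\alpha}\sqrt{d/n}\big)$. The error is the absolute error truncated at $\sigma$, measured up to an additive constant that is in general not identifiable. This rate is minimax optimal up to logarithmic factors. It does not involve the norms, moments, covariance or bit length of the features, and the range of the link enters only through logarithms.

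## 1 Introduction

An oblivious adversary may corrupt labels by arbitrary amounts, but must do so independently of the features. Consistent regression remains possible against such an adversary even when most labels are corrupted. For Gaussian features and a linear link, $n$ samples in dimension $d$ give error $O\big(\frac{\sigma}{1-\alpha}\sqrt{d/n}\big)$ (d'Orsi et al., 2021).

Norman, Weinberger and Levy (2022) asked how far the assumptions on the features can be relaxed, and proposed extending the theory to richer models. Diakonikolas et al. (2023) treated Lipschitz links with bounded features and parameters. Without such bounds the problem changes character. For a step link it contains learning halfspaces with no margin under random classification noise.

We show that the rate known for Gaussian features can be attained efficiently with no assumption on the features (see Table 1). Our contributions are the following.

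- For every feature distribution, every known bounded monotone link and every oblivious adversary, we compute a parameter vector with error $\tilde O\big(\frac{\sigma}{1-\alpha}\sqrt{d/n}\big)$ (Theorem 2.4). The corruptions need not be symmetric, and $\alpha$ need not be known. Proposition 6.2 gives a lower bound that matches up to logarithms.
- The same method learns every generalized linear model with a known monotone link and bounded labels to $L_1$ error $\tilde O(\sqrt{d/n})$, with no Lipschitz or norm bound (Theorem 6.1). In particular, it properly learns halfspaces with random classification noise from a sample nearly linear in $d$.

The algorithm keeps an estimate of the label distribution at each sample point, and corrects it until it passes a list of linear tests. Each test reweights the points so that none has large leverage. One family of tests certifies the estimated quantiles. A second family certifies cutting planes for the parameter. Because the weights depend on earlier answers, the tests could overfit the sample. We prevent this with a hierarchy of $O(\log n)$ holdout sets.

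### Related Work

**Oblivious corruptions.** Tsakonas et al. (2014), Suggala et al. (2019), and Pesme and Flammarion (2020) assume Gaussian features. d'Orsi et al. (2021) also treat well-spread designs with symmetric noise. Norman et al. (2022) allow bounded or sub-Gaussian features that are centered or have nonsingular covariance. These papers concern the linear link and bound a squared error, so in their own settings they control a stronger loss than ours.

The closest work is Diakonikolas et al. (2023). For a 1-Lipschitz link with $\|x\|\le1$ and $\|w^*\|\le R$, they reach error $\Delta$ from $\mathrm{poly}(d,R,\sigma,1/\Delta,1/(1-\alpha))$ samples. They return a list, or one vector under an identifiability condition. We follow them in enumerating the unknown quantile level of the noise.

**Uncorrupted models.** Kakade et al. (2011) learn generalized linear models under Lipschitz and norm bounds. Blum et al. (1996) and Cohen (1997) learn halfspaces with random classification noise from a sample polynomial in $d$ and the bit length. Diakonikolas, Kane and Tzamos (2021) remove the bit length using the transform of Forster (2002). Diakonikolas and Zarifis (2024) obtain near-optimal sample sizes under a margin, and note that their approach would be suboptimal in $d$ without one.

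**Borrowed techniques.** Diakonikolas, Park and Tzamos (2021) combine Forster transforms with the ellipsoid method. Our correction loop follows Hardt and Rothblum (2010) and Hébert-Johnson et al. (2018). Section 3 builds on holdout reuse through description length and differential privacy (Dwork et al., 2015; Bassily et al., 2016). It also uses individual privacy accounting (Feldman and Zrnic, 2021) and the idea of charging only for threshold crossings (Cohen and Lyu, 2023).

| Paper | Link | Features | Corruptions |
|---|---|---|---|
| d'Orsi et al. (2021) | linear | Gaussian or well spread | symmetric for spread designs |
| Norman et al. (2022) | linear | sub-Gaussian; centered or nonsingular | arbitrary |
| Diakonikolas et al. (2023) | monotone, Lipschitz | bounded, with bounded $w^*$ | arbitrary |
| This paper | monotone, bounded | arbitrary | arbitrary |

*Table 1: Assumptions of polynomial-time methods for oblivious corruptions.*

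## 2 Problem Formulation

**Model 2.1.** The learner receives independent samples
$$y=g(\langle w^*,x\rangle)+\epsilon+b .$$
The feature vector $x$ has an arbitrary distribution on $\mathbb Q^d$, and $w^*\in\mathbb R^d$ is arbitrary. The pair $(\epsilon,b)$ is independent of $x$, with $|\epsilon|\le\sigma$ and $\mathbb P(b\ne0)\le\alpha<1$.

Of the last two conditions we use only the consequence $\mathbb P(|\epsilon+b|\le\sigma)\ge1-\alpha$. Gaussian and heavy-tailed measurement noise are therefore covered too.

**Assumption 2.2 (Known Monotone Link).** The link $g:\mathbb R\to[-D,D]$ is nondecreasing, and $D\ge\sigma$. The learner knows $D$ and $\sigma$. It also has a nondecreasing right-continuous step function $\tilde g:\mathbb R\to[-D,D]$ with $|\tilde g-g|\le\sigma/n$. This function has finitely many breakpoints and values, all rational, and can be evaluated and inverted in polynomial time.

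Examples include the sigmoid, the step function, and the clipped identity, ReLU and exponential. We write $\beta$ for a bound on the bit length of the samples and of the breakpoints and values of $\tilde g$. It affects only the running time.

We measure the error of $w$, with offset $A$, by
$$\operatorname{Err}(w,A):=\mathbb E_x\min\{|g(\langle w,x\rangle)-g(\langle w^*,x\rangle)-A|,\ \sigma\}.$$

**Example 2.3** (Norman et al., 2022)**.** Take the identity link, $x=1$, $\epsilon=0$ and $w^*=\pm1$. Let $b$ be uniform on $\{0,-2w^*\}$. Both signs of $w^*$ give the same data distribution, so an offset must be allowed.

**Theorem 2.4.** *Let $n\ge2$ and $0<\delta\le1/2$. There is a randomized algorithm that takes $3n$ samples and runs in time polynomial in $n,d,\beta$ and $\log\frac{D}{\sigma\delta}$. With probability at least $1-\delta$ it returns $\hat w$ such that*
$$\min_A\operatorname{Err}(\hat w,A)\le \frac{C\sigma}{1-\alpha}\sqrt{\frac dn}\,\log^6\frac{nD}{\sigma\delta},$$
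*where $C$ is an absolute constant. The algorithm does not use $\alpha$. It also returns a list of $O(n\log n)$ vectors, one of which satisfies the bound with $A=0$. If $\epsilon+b$ is known to be symmetric, it can identify such a vector.*

**Notation.** We rescale so that $\sigma=1$, round $D$ up to an integer, and assume $d\le n$. Put $\Lambda=C_0\log(nD/\delta)$ for a large absolute constant $C_0$. The symbol $\lesssim$ hides absolute constants.

**Smoothing.** Add an independent standard logistic variable to each label, and call the result $y'$. Then
$$\mathbb P(y'\le c\mid x)=G\big(c-g(\langle w^*,x\rangle)\big) \tag{1}$$
for an unknown distribution function $G$. Since $G'$ is a mixture of logistic densities, $\log G'$ is 1-Lipschitz. Hence $G'\le\min\{G,1-G\}\le1/2$, and
$$\tfrac12G'(A)|s|\le|G(A+s)-G(A)|\le2G'(A)|s|\qquad\text{for }|s|\le1. \tag{2}$$
The logistic density exceeds $1/6$ on $[-1,1]$, so $a_0:=G'(0)\ge(1-\alpha)/6$.

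**Inverting the link.** Fix features $x_1,\dots,x_n$ and put $h_j=\tilde g(\langle w^*,x_j\rangle)$. The conditions $\tilde g(\langle w,x_j\rangle)=h_j$ form a feasible system of strict and weak rational inequalities. Fix a rational solution $w^\circ$ of polynomial bit length, and put $v_j=\langle w^\circ,x_j\rangle$.

From the bit lengths alone, the learner can compute an integer $\Omega$ of polynomial length with two properties. All $v_j$ and all breakpoints lie in $[1-\Omega,\Omega-1]$. A breakpoint larger than $v_j$ exceeds it by at least $1/\Omega$.

Let $t^+(c)$ be the least $t\in[-\Omega,\Omega]$ with $\tilde g(t)\ge c$, or $\Omega$ if there is none. Let $t^-(c)=t^+(c)-1/\Omega$. Both functions are nondecreasing, and for all $j$, $c$ and $t$,
$$h_j\ge c\Rightarrow v_j\ge t^+(c),\qquad h_j<c\Rightarrow v_j\le t^-(c), \tag{3}$$
$$t\ge t^+(c)\Rightarrow\tilde g(t)\ge\min\{c,h_j\},\qquad t\le t^-(c)\Rightarrow\tilde g(t)\le\max\{c,h_j\}. \tag{4}$$

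## 3 Reusing One Sample for Adaptive Queries

Condition on the features. Let $e_1,\dots,e_n$ be independent random vectors of norm at most 1, with means $\mu_j$. In Section 4, $e_j$ will encode the label $y_j'$.

A *query* is a tuple $\phi=(\phi_1,\dots,\phi_n)$ with $\sum_j\|\phi_j\|^2\le1$. Algorithm 1 estimates the sum of $\langle\phi_j,\mu_j\rangle$ over a hidden random set of *reserved* points. It also maintains a public partition of the points into *classes* $k=0,1,\dots$, and each query must be supported in one class. Points that have had much influence on the answers move to higher classes, where the answers are less precise.

> **Algorithm 1: Holdout hierarchy**
>
> **Setup.** Let $L=\lceil\log_2n\rceil+2$. Independently put each point in *tier* $\ell\in\{1,\dots,L\}$ with probability $1/(400L)$ each, and reserve it otherwise. Let $\kappa_j=1$ if $j$ is reserved and $\kappa_j=0$ if not. Put $Y^\ell=(e_j\mathbf 1\{j\text{ in tier }\ell\})_j$, $Y^0=0$ and $W^\ell=Y^\ell-Y^{\ell-1}$. Start with $r^1=\dots=r^L=0$ and every point in class 0 with charge 0. Put $\nu_k=10\cdot2^k\Lambda$.
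>
> **On a query $\phi$ supported in class $k$:**
>
> 1. For each $\ell$ and each sign $s=\pm1$, draw a fresh standard logistic variable $Z$. Declare a *hit* if $\langle s\phi,W^\ell-r^\ell\rangle>\nu_k(2\Lambda+Z)$. Stop at the first hit.
> 2. On a hit, add $\Lambda\nu_ks\phi$ to $r^\ell$, and add $\|\phi_j\|^2/\nu_k^2$ to the charge of each $j$. Points whose charge reaches $1/\nu_0^2$ move to class $k+1$ with charge 0. Abort if a point reaches class $L$. Otherwise reply "restart".
> 3. If there is no hit, reply $399L\,\langle\phi,\sum_\ell r^\ell\rangle$.

The *transcript* is the sequence of outcomes of the comparisons in step 1. It determines the classes and all replies.

**Lemma 3.1.** *Suppose there are at most $T=n^{O(1)}$ queries, each determined by the preceding transcript. Let $\pi^1,\dots,\pi^T\in\mathbb R^n$ be determined by the transcript. Suppose each $\pi^t$ is zero or a probability vector with entries at most $1/\Lambda$. Put $M=13000L^2\Lambda^2$. With probability at least $1-\delta/10$:*

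*(a) there are at most $n$ restarts, and class $k$ never has more than $n/16^k$ points;*

*(b) every numerical reply in class $k$ is within $2^kM$ of $\sum_j\kappa_j\langle\phi_j,\mu_j\rangle$;*

*(c) $\sum_j\kappa_j\pi^t_j\ge7/8$ for every $t$.*

The proof is in Appendix A. For $\ell\ge2$ the vector $W^\ell$ is pure noise, so hits at tier $\ell$ come from overfitting. Each such hit uses up more information about the sample than a hit reveals. The number of hits therefore halves from tier to tier, and the top tier has none. Part (c) holds because the transcript says little about whether any given point is reserved.

## 4 Estimating Conditional Quantiles

We work on the event of Lemma 3.1. The vectors $\pi^t$ are specified in the proof of Lemma 4.2.

### 4.1 Estimates and Tests

Let $B=3D+4$. The *grid* consists of the multiples of $1/n$ in $[-B,B]$. It cuts $\mathbb R$ into intervals, which we take as the leaves of a balanced binary tree. Let $H=O(\Lambda)$ be a perfect square that exceeds the depth of the tree.

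Let $e_j$ be $H^{-1/2}$ times the indicator vector of the nodes containing $y'_j$. For a grid point $c$, the half-line $(-\infty,c]$ is a disjoint union of at most $H$ nodes. So there are vectors $\chi_c$ and $\chi_*$ of norm at most $H$ with
$$\langle\chi_c,e_j\rangle=\mathbf 1\{y'_j\le c\},\qquad\langle\chi_*,e_j\rangle=1 .$$

The learner keeps estimates $p_j$ of $\mu_j$, initially zero. They define $F_j(c)=\langle\chi_c,p_j\rangle$ on the grid, and we set $F_j(-\infty)=0$ and $F_j(+\infty)=1$. The function $F_j$ need not be monotone.

A *level* is a multiple $\lambda$ of $1/n$ in $(0,1)$. For each level, binary search finds consecutive points $c<c'$ of the extended grid with $F_j(c)\le\lambda<F_j(c')$. Choose $\theta\in[0,1]$ with $(1-\theta)F_j(c)+\theta F_j(c')=\lambda$. The true counterpart of this value is
$$f_j(\lambda)=(1-\theta)\,\mathbb P(y'_j\le c)+\theta\,\mathbb P(y'_j\le c'),$$
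where $c$, $c'$ and $\theta$ are treated as constants. The estimated quantile $c_j(\lambda)$ is $c$ if both points are finite, and is the infinite one otherwise. We omit $\lambda$ when it is clear. By (1),
$$|f_j-G(c_j-h_j)|\le1/n\qquad\text{whenever $c_j$ is finite.} \tag{5}$$

Put $\psi_j=(1-\theta)\chi_c+\theta\chi_{c'}$, with $\chi_{\pm\infty}=0$. Then $f_j-\lambda=\langle\psi_j,\mu_j-p_j\rangle$ and $|\langle\psi_j,p_j\rangle|\le1$.

A *test* is a pair $(\lambda,q)$, where $q\in\mathbb R^n$ is supported in one class $k$ and $\|q\|_2\le1$. To run it, submit the query
$$\phi_j=q_j\big(\psi_j-\langle\psi_j,p_j\rangle\chi_*\big)/(2H).$$
Note that $\langle\phi_j,\mu_j\rangle=q_j(f_j-\lambda)/(2H)$. The test *passes* if the reply is a number of absolute value at most $2^{k+1}M$. In that case
$$\Big|\sum_j\kappa_jq_j(f_j-\lambda)\Big|\le6\cdot2^kHM. \tag{6}$$

If the reply is a number of larger absolute value and sign $s$, we *update* $p_j\leftarrow p_j+sq_j\psi_j/H$. In this case $s\sum_j\kappa_jq_j(f_j-\lambda)\ge2H$, so the potential $\sum_j\kappa_j\|p_j-\mu_j\|^2$ drops by at least 3. It starts at no more than $n$, so there are at most $n$ updates.

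### 4.2 Probes

We use the following form of the Forster transform.

**Lemma 4.1** (Diakonikolas, Kane and Tzamos, 2021, Section 2)**.** *Given $N$ nonzero vectors $z_j\in\mathbb Q^r$, one can find in polynomial time a nonzero subspace $V$ containing $N_V\ge N\dim V/r$ of them, and positive integers $\rho_j$, such that for every $z_j\in V$,*
$$\rho_jz_jz_j^\top\preceq\frac{\dim V+1}{N_V}\sum_{z_i\in V}\rho_iz_iz_i^\top .$$

A *probe* $(\lambda,U,m)$ consists of a level, a nonempty subset $U$ of one class $k$, and rational numbers $(m_j)_{j\in U}$. Apply Lemma 4.1 to $z_j=(x_j,m_j,1)$ for $j\in U$. The *weights* of the probe are $\omega_j=\lfloor\sqrt{\rho_j}\rfloor$ for $z_j\in V$, and $\omega_j=0$ otherwise.

Let $P$ be the orthogonal projection onto $\{(\omega_j\langle\xi,z_j\rangle)_{j\in U}:\xi\in\mathbb R^{d+2}\}$. Rounding the weights loses a factor of at most 4 in Lemma 4.1, so
$$P_{jj}\le8(d+2)/|U|\le25d/|U| .$$
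The probe runs one test for each column of $P$, multiplied by $\frac15\sqrt{|U|/d}$. It passes if all these tests pass. Define
$$\tau_0=40HM\sqrt{d/n}=O\big(\Lambda^5\sqrt{d/n}\big),\qquad\tau_U=2^k\tau_0\sqrt{n/|U|}.$$
Note that $\tau_U\ge\tau_0\ge2/n$.

**Lemma 4.2.** *Suppose a probe passes and $\tau_U\le1$. Then the numbers $u_j=\omega_j(m_j-v_j)$, $j\in U$, satisfy*
$$\sum_j\kappa_j|u_j|\ge\frac78\|u\|_1,\qquad\sum_j\kappa_j(f_j-\lambda)u_j\le\tau_U\sum_j\kappa_j|u_j| .$$

*Proof.* Assume $u\ne0$. We have $u=Pu$ and $|P_{ij}|\le25d/|U|\le1/\Lambda$, so $\|u\|_\infty\le\|u\|_1/\Lambda$. Since $w^\circ$ is fixed, the vector $(|u_j|/\|u\|_1)_j$ is determined by the transcript. We take these vectors, one for each probe with $\tau_U\le1$, as the $\pi^t$ in Lemma 3.1. This gives the first claim.

Put $\eta_j=\kappa_j(f_j-\lambda)$. By (6), $\|P\eta\|_\infty\le\frac34\tau_U$. Hence $\langle\eta,u\rangle=\langle P\eta,u\rangle\le\frac34\tau_U\|u\|_1$, and the second claim follows from the first. ∎

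### 4.3 The Algorithm and Its Accuracy

Lemma 4.2 weights the errors by the unknown numbers $|m_j-v_j|$. We replace these by known numbers $R_j$, and then cover the sample evenly with the resulting weights.

Fix a level $\lambda$, a class, numbers $s^-\le s^+$, and $\zeta\ge0$. The corresponding *cover* is the following sequence of probes. Give capacity 1 to each point of the class with finite $c_j$. While the set $U$ of points with positive capacity is nonempty:

1. Put $\bar s^\pm=s^\pm\pm\zeta\tau_U$. Let $m_j$ be the midpoint and $R_j>0$ the half-length of the interval $[t^-(c_j-\bar s^+),\,t^+(c_j-\bar s^-)]$.
2. Add the probe $(\lambda,U,m)$. Rescale its weights so that $\omega_jR_j$ is at most the capacity of $j$ for every $j\in U$, with equality for some $j$.
3. Subtract $\omega_jR_j$ from the capacity of each $j\in U$.

A cover has at most $n$ probes. For each of its points $j$, the numbers $\omega_jR_j$ sum to 1 over these probes.

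> **Algorithm 2: Quantile estimation**
>
> **Input:** $n$ samples and a set $S$ of $n^{O(1)}$ rationals.
>
> Let $\zeta$ range over 0 and the powers of two in $[1,n]$. From the current $p$ and classes, form the following list.
>
> 1. For each level, class and sign, the test $q=\mathbf 1_U/\sqrt{|U|}$, where $U$ is the set of points in the class whose $c_j$ is infinite with that sign. Skip it if $U$ is empty.
> 2. The covers for all levels, all classes, all $s^-\le s^+$ in $S$, and all $\zeta$.
> 3. The probes produced by the parameter searches of Section 5.1.
>
> Run the list. After a restart or an update, form the list again and start over. When everything passes, **return** the quantiles $c_j(\lambda)$ and the vectors found by the searches.

There are at most $2n+1$ rounds, each with $n^{O(1)}$ tests. This bound does not depend on $\beta$, and we abort if it is exceeded. So Lemma 3.1 applies. Appendix B covers the arithmetic.

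**Lemma 4.3.** *Let $\lambda$ be a level, $A=G^{-1}(\lambda)$ and $a=G'(A)$. The output of Algorithm 2 has the following properties.*

*(i) If $|A|\le2D+3$ and some $s\in S$ has $|G(s)-\lambda|\le\tau_0$, then*
$$\frac1n\sum_j\kappa_j\min\{|c_j(\lambda)-h_j-A|,1\}\lesssim\frac{\tau_0}{a}.$$

*(ii) Suppose every point of $[0,1]$ is within $\tau_0$ of $G(S)$, and $10^3\tau_0\le\lambda\le1-10^3\tau_0$. Then at most $n/50$ reserved points have $c_j$ finite and $|G(c_j-h_j)-\lambda|>C_1\tau_0$, where $C_1$ is an absolute constant.*

*Proof.* **One probe.** Consider a probe in a cover, and write $\tau=\tau_U$. Suppose that for some $\gamma$,
$$G(\bar s^+)-\lambda\in[2\tau,\gamma],\qquad\lambda-G(\bar s^-)\in[2\tau,\gamma]. \tag{7}$$
We claim that every $j\in U$ satisfies
$$(f_j-\lambda)(m_j-v_j)-\tau|m_j-v_j|\ \ge\ R_j\big(|f_j-\lambda|-3\gamma\big). \tag{8}$$
By (3) and (5), there are three cases.

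- If $h_j<c_j-\bar s^+$, then $m_j-v_j\ge R_j$ and $f_j-\lambda\ge\tau$.
- If $h_j\ge c_j-\bar s^-$, then $m_j-v_j\le-R_j$ and $f_j-\lambda\le-\tau$.
- Otherwise $|m_j-v_j|\le R_j$ and $|f_j-\lambda|\le\gamma+1/n$.

In the first two cases the left side of (8) is at least $R_j(|f_j-\lambda|-\tau)$. In the third it is at least $-R_j(|f_j-\lambda|+\tau)$, and $2|f_j-\lambda|+\tau\le3\gamma$. This proves (8).

Multiply (8) by $\kappa_j\omega_j$, sum over $j$, and apply Lemma 4.2. We obtain
$$\sum_j\kappa_j\omega_jR_j|f_j-\lambda|\le3\gamma\sum_j\omega_jR_j. \tag{9}$$

**Summing over covers.** Call $\sum_j\omega_jR_j$ the *mass* of a probe. It equals the drop in total capacity at that step, and the total capacity is at most $|U|$. In class $k$, the sum of $\text{mass}/\sqrt{|U|}$ is therefore at most $\int_0^{n/16^k}t^{-1/2}dt=2\sqrt n/4^k$. Taking one cover in each class gives
$$\sum_{\text{probes}}\text{mass}\cdot\tau_U\le4n\tau_0. \tag{10}$$

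**Part (i).** We may assume $a\ge18\tau_0$, since otherwise the bound is trivial. By (2), $|s-A|\le2\tau_0/a$. Use the covers with $s^\pm=s$ and $\zeta\in[8/a,16/a]$.

If $\tau_U\le a/18$, then (2) gives (7) with $\gamma=36\tau_U$. If not, then $a\le18\tau_U$. So (9) and (10) yield
$$\sum_{j:\,c_j\text{ finite}}\kappa_j\min\{|f_j-\lambda|,a\}\lesssim n\tau_0 .$$
By (2) and (5), $\frac a2\min\{|c_j-h_j-A|,1\}\le\min\{|f_j-\lambda|,a\}+1/n$. This handles the finite estimates.

If $c_j=+\infty$, then $f_j\ge G(B-D)\ge G(A+1)\ge\lambda+a/2$. By (6) for the first family of tests, class $k$ has $O(2^{-k}n\tau_0/a)$ such reserved points. The case $c_j=-\infty$ is symmetric.

**Part (ii).** Take $\zeta=0$ and $s^\pm\in S$ with $\pm(G(s^\pm)-\lambda)\in[800\tau_0,802\tau_0]$. By (10), the probes with $\tau_U>400\tau_0$ have total mass at most $n/100$. The other probes satisfy (9) with $\gamma=802\tau_0$. By (5) and Markov's inequality, they put mass at most $n/100$ on the points in question when $C_1$ is large. Each of these points receives total mass 1. ∎

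## 5 Estimating the Parameter

We first treat the case where $G(0)$ is known. This includes symmetric noise, for which $G(0)=1/2$. Trying all levels then gives a list, and Section 5.2 selects from it.

Throughout this section we assume $a_0\ge C_2\Lambda\tau_0$ for a large constant $C_2$. Otherwise the claimed bounds are trivial. In particular $n\gg\Lambda$, so at least $0.9n$ points are reserved, except with probability $\delta/100$.

### 5.1 The Known Level Case

Accurate quantiles give linear constraints on $w$, but a small fraction of them may be false. We therefore impose only weighted sums of constraints, which probes can certify exactly.

**The parameter search.** Fix a level $\lambda$ and $\zeta\ge1$. The *scales* are the numbers $\tau=2^i\tau_0$ with $i\ge0$ and $\zeta\tau\le1$. For each scale choose levels $\lambda^-_\tau\in[\lambda-4\tau,\lambda-3\tau]$ and $\lambda^+_\tau\in[\lambda+3\tau,\lambda+4\tau]$. Skip the pair $(\lambda,\zeta)$ if this is impossible. The lower and upper constraints at scale $\tau$ are
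$$\langle w,x_j\rangle\ge t^+\big(c_j(\lambda^-_\tau)-\zeta\tau\big),\qquad\langle w,x_j\rangle\le t^-\big(c_j(\lambda^+_\tau)+\zeta\tau\big). \tag{11}$$
Each is imposed when its quantile is finite.

Given $w$, consider each scale, class and side, and let $U$ be the set of points that violate the corresponding constraint. *Accept* $w$ if every nonempty such $U$ has $\tau_U>\tau$.

Otherwise pick a set $U$ with $\tau_U\le\tau$. For the lower side, form the probe $(\lambda^-_\tau,U,m)$ with $m_j=t^+(c_j(\lambda^-_\tau))$. For the upper side, form $(\lambda^+_\tau,U,m)$ with $m_j=t^-(c_j(\lambda^+_\tau))$. Sum the violated constraints using the weights of this probe. The result is a *cut*, a linear inequality that $w$ violates. Its bit length has a polynomial bound that does not depend on $w$.

Given a separation oracle whose inequalities have polynomial bit length, the ellipsoid method finds a point of a polyhedron or proves it empty in polynomial time (Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.1). Run it on the polyhedron defined by all possible cuts, and stop as soon as a vector is accepted.

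If no vector is accepted, the method declares emptiness. The same run is valid for the polyhedron defined by only the cuts it has seen, so these are jointly infeasible. By Helly's theorem and linear programming, we find at most $d+1$ jointly infeasible cuts among them. Only the probes of these cuts go on the list of Algorithm 2. The search itself makes no queries.

**Lemma 5.1.** *Let $|\lambda-G(0)|\le1/n$ and $\zeta\in[14/a_0,28/a_0]$. If the probe of a cut passes, then $w^\circ$ satisfies the cut.*

*Proof.* Consider a lower cut at scale $\tau$. Write $c_j$ and $f_j$ for the values at level $\lambda'=\lambda^-_\tau$, and put $u_j=\omega_j(t^+(c_j)-v_j)$. By (2), $G(\zeta\tau)\ge G(0)+7\tau$. Using (3) and (5), split $U$ into three sets:

- $U_1=\{h_j\ge c_j\}$, where $u_j\le0$ and $f_j-\lambda'\le5\tau$;
- $U_2=\{c_j-\zeta\tau\le h_j<c_j\}$, where $u_j\ge0$ and $f_j-\lambda'\ge2\tau$;
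- $U_3=\{h_j<c_j-\zeta\tau\}$, where $u_j\ge0$ and $f_j-\lambda'\ge9\tau$.

Let $N_i=\sum_{j\in U_i}\kappa_j|u_j|$ and $N=N_1+N_2+N_3$. Lemma 4.2 gives $-5N_1+2N_2+9N_3\le N$, which rearranges to
$$N_1-N_3\ge N/7 .$$
It also gives $\|u\|_1-N\le N/7$.

The slack of the cut at $w^\circ$ is $\sum_{j\in U}\omega_j\big(v_j-t^+(c_j-\zeta\tau)\big)$. Its terms are at least $|u_j|$ on $U_1$, at least 0 on $U_2$, and at least $-|u_j|$ on $U_3$. So the slack is at least
$$N_1-N_3-(\|u\|_1-N)\ge0 .$$

For an upper cut, use the sets $\{h_j<c_j\}$, $\{c_j\le h_j<c_j+\zeta\tau\}$ and $\{h_j\ge c_j+\zeta\tau\}$. The signs of both $u_j$ and $f_j-\lambda'$ are reversed, and the computation is the same. ∎

**Theorem 5.2.** *Suppose (1) holds at all grid points, for a distribution function $G$ with $\log G'$ 1-Lipschitz. Run Algorithm 2 with $S=\frac1n\mathbb Z\cap[-2,2]$. With probability at least $1-\delta/2$, it returns $O(n\log n)$ vectors, one of which satisfies*
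$$\operatorname{Err}(w,0)\lesssim\Lambda\tau_0/a_0 .$$
*If $G(0)$ is known, such a vector can be identified in polynomial time.*

*Proof.* Take $(\lambda,\zeta)$ as in Lemma 5.1. Every scale has $\tau\le a_0/14$, and $a_0\le\min\{G(0),1-G(0)\}$, so the pair is not skipped. In the last round all probes pass. By Lemma 5.1, the search cannot have produced jointly infeasible cuts. It therefore accepted a vector $w$.

Fix a scale $\tau$. On each side, the number of violators in class $k$ is at most
$$\min\{4^kn\tau_0^2/\tau^2,\ n/16^k\}\le2^{-k}n\tau_0/\tau .$$
By (2), $|G^{-1}(\lambda^\pm_\tau)|\le\zeta\tau\le1$, and the density at these two points is at least $a_0/e$. By Lemma 4.3(i) and Markov's inequality, all but $O(n\tau_0/\tau)$ reserved points have $|c_j(\lambda^\pm_\tau)-h_j|\le2\zeta\tau$. Combining this with (4) and (11), all but $O(n\tau_0/\tau)$ reserved points satisfy
$$|\tilde g(\langle w,x_j\rangle)-h_j|\le3\zeta\tau .$$
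There are $O(\log n)$ scales, and the largest has $3\zeta\tau>1$. Summing over them gives
$$\frac1n\sum_j\kappa_j\min\{|\tilde g(\langle w,x_j\rangle)-h_j|,1\}\lesssim\zeta\tau_0\log n\lesssim\Lambda\tau_0/a_0. \tag{12}$$

If $G(0)$ is known, choose the returned vector that minimizes $\sum_j\kappa_j\min\{|\tilde g(\langle w,x_j\rangle)-c_j(\lambda)|,1\}$. By Lemma 4.3(i) and the triangle inequality, it satisfies (12) as well.

It remains to pass to the population. The reserved features are an i.i.d. sample. The set of pairs $(x,t)$ with $|\tilde g(\langle w,x\rangle)-\tilde g(\langle w^*,x\rangle)|>t$ is a union of two sets. Each is defined by comparing $\langle w,x\rangle$ with a fixed function of $(x,t)$. So the losses in (12) form a class of pseudo-dimension $O(d)$. Their averages are uniformly within $O(\sqrt{(d+\Lambda)/n})\lesssim\tau_0$ of their means, except with probability $\delta/10$. Replacing $\tilde g$ by $g$ costs at most $2/n$. ∎

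### 5.2 The Unknown Level Case

When $G(0)$ is unknown, we find some level at which $G$ is steep. The quantiles at that level equal the clean responses up to a common offset, so they can be used to choose from the list.

> **Algorithm 3: Regression with an unknown level**
>
> 1. Run Algorithm 2 on $n$ samples as in Theorem 5.2. Let $\mathcal L$ be the list of vectors.
> 2. Take $n$ fresh samples. Let $S$ consist of the multiples of $1/n$ within distance 2 of some residual $y'_i-\tilde g(\langle w,x_i\rangle)$ with $w\in\mathcal L$.
> 3. Run Algorithm 2 with this $S$ on the last $n$ samples.
> 4. Call a pair of levels $\lambda<\lambda'$ in $[10^3\tau_0,1-10^3\tau_0]$ *tight* if at least $n/2$ reserved points have $|c_j(\lambda)|\le D+1$ and $|c_j(\lambda')-c_j(\lambda)|\le1$. Choose a tight pair with the largest gap $\lambda'-\lambda$.
> 5. **Return** the $\hat w\in\mathcal L$ that minimizes $\min_A\sum_j\kappa_j\min\{|\tilde g(\langle w,x_j\rangle)-c_j(\lambda)-A|,1\}$.

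The inner minimum in step 5 is attained where one of the terms vanishes, so it is easy to compute.

**Lemma 5.3.** *Suppose every point of $[0,1]$ is within $\tau_0$ of $G(S)$. Then a tight pair exists. For the chosen pair, $A=G^{-1}(\lambda)$ satisfies $|A|\le2D+3$ and $G'(A)\gtrsim a_0$.*

*Proof.* Consider the levels nearest to $G(0)$ and $G(1/2)$. They lie in the allowed range because $\min\{G,1-G\}\ge G'$. By (2), their gap is at least $a_0/5$, and their preimages under $G$ are within $1/8$ of $0$ and $1/2$.

By Lemma 4.3(i), at each of the two levels all but $n/10$ reserved points have $c_j-h_j$ within $1/8$ of the preimage. So this pair is tight, and the chosen pair has gap at least $a_0/5$.

By Lemma 4.3(ii), some point $j$ that witnesses the tightness of the chosen pair is accurate at both levels. Put $s=c_j(\lambda)-h_j$. Then
$$|s|\le2D+1,\qquad|G(s)-\lambda|\le C_1\tau_0,\qquad G(s+1)\ge\lambda'-C_1\tau_0 .$$
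By (2), $G'(s)\ge a_0/12$. Applying (2) again gives $|A-s|\le1$. Hence $G'(A)\ge a_0/(12e)$. ∎

*Proof of Theorem 2.4.* The claims about the list and about symmetric noise follow from Theorem 5.2. Let $w^\sharp\in\mathcal L$ satisfy $\operatorname{Err}(w^\sharp,0)\lesssim\Lambda\tau_0/a_0$. Its prediction is within 1 of the clean response with probability at least $1/2$ over $x$.

Whenever this happens for a sample of step 2, the set $S$ contains a point within $1/n$ of the noise $z_i=y'_i-g(\langle w^*,x_i\rangle)$. The variable $G(z_i)$ is uniform on $[0,1]$ and independent of $x_i$. Partition $[0,1]$ into intervals of length between $\tau_0/4$ and $\tau_0/2$. Each interval is missed by all such samples with probability at most $e^{-n\tau_0/8}$. So the hypothesis of Lemma 5.3 holds except with probability $\delta/10$.

On the sample of step 3, define the pseudometric
$$\operatorname{dist}(h,h')=\min_A\frac1n\sum_j\kappa_j\min\{|h_j-h'_j-A|,1\}.$$
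Let $h^w$ be the vector with entries $\tilde g(\langle w,x_j\rangle)$. Lemmas 5.3 and 4.3(i) give $\operatorname{dist}(c(\lambda),h)\lesssim\tau_0/a_0$. By the choice of $\hat w$,
$$\operatorname{dist}(h^{\hat w},h)\le2\operatorname{dist}(c(\lambda),h)+\operatorname{dist}(h^{w^\sharp},h).$$

The list $\mathcal L$ is independent of this sample. Apply Hoeffding's inequality to all $w\in\mathcal L$ and all $A\in\frac1n\mathbb Z\cap[-2D,2D]$. Except with probability $\delta/10$, every $w\in\mathcal L$ satisfies
$$\operatorname{dist}(h^w,h)=\tfrac{399}{400}\min_A\operatorname{Err}(w,A)+O(\tau_0).$$
Therefore
$$\min_A\operatorname{Err}(\hat w,A)\lesssim\frac{\Lambda\tau_0}{a_0}\lesssim\frac{\Lambda^6}{1-\alpha}\sqrt{\frac dn}.$$
The failure probabilities sum to less than $\delta$. ∎

## 6 Extensions

### 6.1 Generalized Linear Models with Bounded Labels

Theorem 5.2 uses the model only through (1). It therefore also applies to mean-zero noise whose distribution depends on the features.

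**Theorem 6.1.** *Let $y\in[0,1]$ and $\mathbb E[y\mid x]=g(\langle w^*,x\rangle)$, where $g:\mathbb R\to[0,1]$ satisfies Assumption 2.2 with $D=\sigma=1$. For every feature distribution, a polynomial-time algorithm uses $n$ samples and, with probability at least $1-\delta$, returns $\hat w$ with*
$$\mathbb E_x|g(\langle\hat w,x\rangle)-g(\langle w^*,x\rangle)|\lesssim\sqrt{d/n}\,\log^6(n/\delta).$$

*Proof.* Form $y'$ by adding noise uniform on $[-10,10]$ instead of logistic noise. For $|c|\le B=7$,
$$\mathbb P(y'\le c\mid x)=\tfrac12+\tfrac1{20}\big(c-g(\langle w^*,x\rangle)\big).$$
This is (1) for the density $G'(s)=\frac1{20}e^{-\max\{|s|-8,0\}/2}$. Apply Theorem 5.2 with $G(0)=1/2$ and $a_0=1/20$. ∎

The link $g(t)=\eta+(1-2\eta)\mathbf 1\{t\ge0\}$ describes a halfspace with random classification noise of known rate $\eta<1/2$. In this case the algorithm returns a halfspace that disagrees with the target with probability $\tilde O\big(\sqrt{d/n}/(1-2\eta)\big)$.

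### 6.2 Optimality of the Rate

The following standard argument shows that Theorem 2.4 is tight up to logarithms.

**Proposition 6.2.** *For the clipped identity link, every estimator based on $n$ samples has an instance of Model 2.1 on which*
$$\mathbb E\min_A\operatorname{Err}(\hat w,A)\gtrsim\sigma\min\Big\{1,\frac{\sqrt{d/n}}{1-\alpha}\Big\}.$$

*Proof.* We first choose noise with Fisher information $I\lesssim(1-\alpha)^2/\sigma^2$. For $\alpha<1/2$, take $b=0$ and give $\epsilon$ the density $\sigma^{-1}\cos^2(\pi t/2\sigma)$ on $[-\sigma,\sigma]$.

For $\alpha\ge1/2$, let $\epsilon$ be triangular on $[-\sigma,\sigma]$. Independently, let $\mathbb P(b=k\sigma)=(1-\alpha)q^{|k|}$ for $k\in\mathbb Z$, where $q=\alpha/(2-\alpha)$. The density of $\epsilon+b$ interpolates a two-sided geometric sequence linearly. Its logarithmic derivative is therefore at most $4(1-\alpha)/\sigma$ in absolute value.

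Let $x$ be uniform on the $2d$ signed coordinate vectors, and let $w^*\in\{\pm s\}^d$. Changing one sign changes the law of a sample by $O(Is^2/d)$ in squared Hellinger distance. Take $s$ to be a small constant times the claimed bound. By Assouad's lemma, on some instance the estimator gets a constant fraction of the signs wrong in expectation. By the triangle inequality at the two opposite feature vectors, each wrong sign costs at least $s/(2d)$, whatever the offset. ∎

## 7 Conclusion

For a known monotone link, an arbitrary feature distribution costs only logarithmic factors in the worst-case truncated error. This holds for polynomial-time learners that must output a parameter vector, and for any fraction of oblivious corruptions below one. The running time is a large polynomial, so a practical method with the same guarantee remains to be found. Our analysis also leaves open whether the logarithmic dependence on $D/\sigma$ can be removed.

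## References

- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. FOCS, 1996.
- E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. FOCS, 1997.
- E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.
- I. Diakonikolas, D. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.
- I. Diakonikolas, S. Karmalkar, J. Park and C. Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. arXiv:2309.11657, 2023.
- I. Diakonikolas, J. Park and C. Tzamos. ReLU regression with Massart noise. arXiv:2109.04623, 2021.
- I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. NeurIPS, 2024.
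- T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. ICML, 2021.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.
- S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018, 2011.
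- T. Norman, N. Weinberger and K. Y. Levy. Robust linear regression for general feature distribution. arXiv:2202.02080, 2022.
- S. Pesme and N. Flammarion. Online robust regression via SGD on the $\ell_1$ loss. NeurIPS, 2020.
- A. Suggala, K. Bhatia, P. Ravikumar and P. Jain. Adaptive hard thresholding for near-optimal consistent robust regression. COLT, 2019.
- E. Tsakonas, J. Jaldén, N. Sidiropoulos and B. Ottersten. Convergence of the Huber regression M-estimate in the presence of dense outliers. IEEE Signal Processing Letters, 2014.

## Appendix A: Proof of Lemma 3.1

There are at most $T'=2LT$ comparisons. For large $C_0$ we have $L\le\Lambda$ and $T'\le e^\Lambda$. Except with probability $2T'e^{-\Lambda}$, every logistic variable in Algorithm 1 has $|Z|\le\Lambda$. On this event a hit implies $\langle s\phi,W^\ell-r^\ell\rangle>\Lambda\nu_k$. A miss implies that the same quantity is at most $3\Lambda\nu_k$.

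**Part (a).** A hit in class $k$ lowers $\|W^\ell-r^\ell\|^2$ by at least $\Lambda^2\nu_k^2$. Initially $\sum_\ell\|W^\ell\|^2\le2n$. So there are at most $2n/(\Lambda^2\nu_k^2)$ hits in class $k$, and at most $n$ in total.

Each hit in class $k$ distributes charge at most $1/\nu_k^2$. The number of points that ever leave class $k$ is therefore at most
$$\frac{2n\nu_0^2}{\Lambda^2\nu_k^4}\le\frac n{16^{k+1}} .$$
In particular, no point reaches class $L$.

**Part (b).** Let $J_\ell$ be the number of hits at tiers $\ell,\dots,L$. Fix $\ell\ge2$. Condition on the variables $Z$, and on the members and data of tiers $1,\dots,\ell-2$.

For each $Q\subseteq\{1,\dots,T'\}$, define a simulated run. Comparisons at tiers at most $\ell-2$ are computed as usual. The others are hits exactly at the times in $Q$. The final vectors $r^i_Q$ of this run are fixed by the conditioning. Put
$$\Phi_Q=\sum_{i\ge\ell}\big(\|W^i\|^2-\|W^i-r^i_Q\|^2\big)=2\sum_jX_j-\sum_{i\ge\ell}\|r^i_Q\|^2,$$
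where $X_j=\sum_{i\ge\ell}\langle r^i_{Q,j},W^i_j\rangle$.

The $X_j$ are independent. They have mean zero because tiers $\ell-1,\dots,L$ are equally likely. At most two terms of $X_j$ are nonzero, so $X_j^2\le2\sum_{i\ge\ell}\|r^i_{Q,j}\|^2$. Hoeffding's lemma gives $\mathbb Ee^{\Phi_Q/4}\le1$.

There are at most $e^{\Lambda m}$ sets $Q$ of size $m$. So, except with probability $2e^{-2\Lambda}$,
$$\Phi_Q\le8\Lambda(|Q|+1)\qquad\text{for all }Q.$$
The true run is a simulated run with $|Q|=J_{\ell-1}$. For this run $\Phi_Q\ge\Lambda^2\nu_0^2J_\ell$, as in part (a). Hence $J_\ell\le(J_{\ell-1}+1)/4$, and by integrality $J_\ell\le J_{\ell-1}/2$. Since $J_1\le n$, we conclude that $J_L=0$.

The true run therefore equals the run in which every comparison at tier $L$ is declared a miss. The queries of that run are determined by the variables $Z$ and by tiers $1,\dots,L-1$. Given these, the vectors $Y^L_j-\kappa_j\mu_j/(399L)$ are independent, have mean zero, and have norm at most 1. By Hoeffding's inequality, except with probability $2Te^{-\Lambda^2/2}$, all of its queries satisfy
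$$\Big|\langle\phi,Y^L\rangle-\frac1{399L}\sum_j\kappa_j\langle\phi_j,\mu_j\rangle\Big|\le\Lambda .$$

Finally, $\sum_\ell W^\ell=Y^L$. So a query with no hit has $|\langle\phi,Y^L-\sum_\ell r^\ell\rangle|\le3L\Lambda\nu_k$. Its reply has error at most $399L(3L\Lambda\nu_k+\Lambda)\le2^kM$.

**Part (c).** This part does not condition on the events above. Fix $j$, all the vectors $e_i$, and the assignments of all points other than $j$. Let $\mathsf P$ be the law of the transcript when $j$ is in a given tier. Let $\mathsf P'$ be its law when $j$ is reserved.

Given the past, the log-odds of a hit under $\mathsf P'$ exceed those under $\mathsf P$ by some $\Delta$ with $|\Delta|\le\|\phi_j\|/\nu_k\le1/\nu_0$. Point $j$ collects charge at most $2/\nu_0^2$ in each of at most $L$ classes. So on every transcript,
$$\sum_{\text{hits}}\Delta^2\le2L/\nu_0^2. \tag{13}$$

Let $I$ be the indicator of a hit, and let $p$ be its conditional probability under $\mathsf P$. The increment of $\Gamma=\log(d\mathsf P/d\mathsf P')$ is $-\Delta I+\log(1+p(e^\Delta-1))$. Put $\xi=2\Lambda$, so that $\xi|\Delta|\le1/5$. The conditional expectation of $\exp(\xi\cdot\text{increment}-5\xi^2\Delta^2I)$ is
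$$\big(1+p(e^\Delta-1)\big)^\xi\big(1+p(e^{-\xi\Delta-5\xi^2\Delta^2}-1)\big)\le\exp\big(p(\xi\Delta^2-5\xi^2\Delta^2+4\xi^2\Delta^2)\big)\le1 .$$
Here we used $1+t\le e^t$, together with $e^t\le1+t+t^2$ for $|t|\le1$.

Multiplying over the comparisons and using (13) gives $\mathbb E_{\mathsf P}e^{\xi\Gamma}\le e^\xi$. So $\mathsf P(\Gamma>2)\le e^{-2\Lambda}$. Every function $F$ of the transcript with values in $[0,e^\Lambda]$ therefore satisfies
$$\mathbb E_{\mathsf P}F\le e^2\,\mathbb E_{\mathsf P'}F+e^{-\Lambda}. \tag{14}$$

Now fix $\pi=\pi^t$. Put $X=\sum_j\pi_j(1-\kappa_j)$, and let $X_{-j}$ be the same sum without its $j$th term. Apply (14) to $F=\pi_je^{\Lambda X_{-j}}$ and average over everything that was fixed. A point is 399 times as likely to be reserved as not, and $\pi_j\le1/\Lambda$. Hence
$$\mathbb E[Xe^{\Lambda X}]\le e\sum_j\mathbb E\big[(1-\kappa_j)\pi_je^{\Lambda X_{-j}}\big]\le\frac{e^3}{399}\,\mathbb Ee^{\Lambda X}+ne^{1-\Lambda}\le\frac1{16}\,\mathbb Ee^{\Lambda X}+1 .$$

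The quantity $(X-\frac1{16})e^{\Lambda X}$ is always at least $-e^{\Lambda/16}/16$. It is at least $e^{\Lambda/8}/16$ when $X\ge1/8$. Therefore $\mathbb P(X\ge1/8)\le17e^{-\Lambda/16}$.

A union bound over $t$, $\ell$ and the earlier events completes the proof, for large $C_0$. ∎

## Appendix B: Arithmetic

The tree has $O(nD)$ nodes, but each query touches only $O(H)$ of them per point, so we store all vectors sparsely. After each update we round $p$ to a fixed inverse-polynomial precision. This changes the potential by less than 1, so there are still at most $n$ updates.

The normalizing square roots in the test vectors may be rounded down by one percent. The constants in Lemmas 4.2 and 4.3 leave room for this.

The rescaling factors of a cover solve a triangular linear system whose entries have polynomial bit length. They therefore have polynomial bit length too.

The logistic variables are used only in polynomially many comparisons with rationals. These can be simulated in polynomial time with total variation error at most $\delta/100$.
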